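# NONMONOTONE SCHEDULES AND THE UNDECIDABILITY OF OPTIMAL ANNEALING

Claude

*Autonomous unpublished manuscript*

For simulated annealing with decreasing temperatures, the fastest convergent logarithmic schedule and the best finite horizon error exponent are given by explicit formulas. We prove that neither quantity can be computed, or even approximated, once the temperature is allowed to rise again. This holds for the ordinary Metropolis algorithm with symmetric proposals. In particular, fluctuations of an arbitrarily small fixed percentage around a logarithmic schedule can lower Hajek's critical constant by any factor, and it is undecidable whether they lower it at all. We also determine the order of the largest possible gain. For general Markov chains with rare transitions, we show that even the existence of a convergent schedule is undecidable, with a fixed number of states.

**1. Introduction.** The sharp results on simulated annealing concern temperatures that decrease. Hajek [10] characterized the convergent schedules, Tsitsiklis [17] gave an algorithm that does so for general Markov chains with rare transitions, and Catoni [4] and Trouvé [16] found the best error exponent over a finite horizon. An example at the end of [17] shows that its criterion fails for oscillating schedules. This leaves the question of what annealing can achieve when the schedule is chosen freely. We show that it can achieve arbitrarily more, and that no algorithm can tell when it does. The reason is that a short pattern of temperatures can open some passages of a fixed cost landscape, in one direction only, while the others stay closed. A schedule can therefore feed a word to a probabilistic automaton built into the landscape.

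In §2 we treat the general model of [17] and prove that the existence of a convergent schedule is undecidable. For the Metropolis algorithm such a schedule always exists, and the issue is speed. In §3 we construct landscapes that simulate automata and bound what arbitrary schedules can do on them. In §4 we obtain the main results, on Hajek's constant and on Catoni's exponent.

**2. Markov chains with rare transitions under arbitrary schedules.** An *automaton* consists of a finite state set $V$, a finite alphabet, a rational stochastic matrix $M_a$ for each letter $a$, an initial state $v_0$ and an accepting state $f\ne v_0$. For a word $w=a_1\cdots a_n$, let $M_w=M_{a_1}\cdots M_{a_n}$ and $\operatorname{acc}(w)=M_w(v_0,f)$. We use two known facts, due to [13, 6, 5] and proved in this form in [15, Theorems 1 and 5].

(U1) It is undecidable whether a given automaton has a word with $\operatorname{acc}(w)>1/2$.

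(U2) It is undecidable whether a given automaton with nine states and five letters has a word with $\operatorname{acc}(w)>1/9$.

Following [17], a *structure* is a finite square array $\mathcal A=\{\alpha_{ij}\}$ with entries in $\{0,1,\dots,\infty\}$. We regard a finite $\alpha_{ij}$ as the exponent of an arc from $i$ to $j$. A schedule is any sequence $\epsilon(t)=e^{-\beta(t)}\in(0,1)$. We consider Markov chains that satisfy, for some $C_1,C_2>0$ and with $\epsilon^\infty=0$,

$$C_1\epsilon(t)^{\alpha_{ij}}\le P(X(t+1)=j\mid X(t)=i)\le C_2\epsilon(t)^{\alpha_{ij}},\qquad\forall i,j,t.\tag{2.1}$$

The chain *converges* to $g$ if $P(X(t)=g)\to1$.

**PROPOSITION 2.1.** *From an automaton with nine states and five letters one can compute a structure of fixed size, and a state $g$, with the following properties.*

(i) *If some word has $\operatorname{acc}(w)>1/9$, there is a schedule $\epsilon(t)\to0$ under which every chain satisfying (2.1) converges to $g$ from every initial state.*

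(ii) *Otherwise, no chain satisfying (2.1) converges to $g$, for any schedule or initial state.*

*Hence the existence of a convergent schedule is undecidable.*

PROOF. Number the states $1,\dots,9$, with $v_0=1$, and the letters $1,\dots,5$. Let $e_1$ be the first unit row vector. Let $\phi$ be the column vector equal to $8/9$ at $f$ and $-1/9$ elsewhere, so that $e_1M_w\phi=\operatorname{acc}(w)-1/9$. Let $D$ be nine times a common denominator of the matrices.

The structure has states $b$, $g$, $o$, and a set $U$ of states labelled by the column vectors in $\{-1,1\}^9$. We label $g$ by $(0,1,\dots,1)'$ and $b$ by $\phi$. A *segment* is a directed path of 36 arcs with its own interior states. For each letter $a$ there is a *forward* segment from each of $b,o$ to each of $o,g$. There is also a *backward* segment from each state of $U\cup\{g\}$ to each state of $U\cup\{b\}$. The exponents are as follows, and all unlisted arcs of a segment have exponent zero.

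| Arc | Forward segment | Backward segment from label $u$ to label $\tilde u$ |
|---|---|---|
| $1$ | $2$ | $1$ |
| $2$ | $1$ if it starts at $b$, else $0$ | $1$ if it starts at $g$, else $0$ |
| $3$ | $1$ if it ends at $g$, else $0$ | $1$ if it ends at $b$, else $0$ |
| $3+a$ and $18$ | $1$ | $1$ |
| $8+j$, for $1\le j\le9$ | $2D$ | $2D+D(M_a\tilde u-u)_j$ |

These are nonnegative integers. We add arcs of exponent zero to $b$ from $b$, from $o$ and from every interior state of a forward segment; call this set of states $B$. We add arcs of exponent zero to $g$ from every state outside $B$.

A *trip* is a concatenation of forward segments from $b$ to $g$, or of backward segments from $g$ to $b$. It spells a word $w=a_1\cdots a_n$, and a forward trip is determined by its word. Given a starting time, the *cost* of a trip is the sum over its arcs of the exponent times the current value of $\beta$. The conditional probability of following the trip lies between $C_1^{36n}e^{-\text{cost}}$ and $C_2^{36n}e^{-\text{cost}}$.

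Take a forward and a backward trip with the same word and the same starting time $t$. Let $u_0,\dots,u_n$ be the labels along the backward trip. Let $x_i$ be the row vector of the values of $\beta$ at arcs $9,\dots,17$ of the $i$th segment. Then

$$\text{backward cost}-\text{forward cost}=D\Gamma-\sum_{i=0}^{n-1}\beta(t+36i),\tag{2.2}$$

$$\Gamma=-x_1u_0+\sum_{i=1}^{n-1}(x_iM_{a_i}-x_{i+1})u_i+x_nM_{a_n}\phi.\tag{2.3}$$

We prove (ii) first. Choose $u_1,\dots,u_{n-1}$ so that the $i$th summand in (2.3) equals $-\|x_iM_{a_i}-x_{i+1}\|_1$. If $\xi>0$ is the first entry of $x_1$, then $x_1u_0=\|x_1-\xi e_1\|_1$. Stochastic matrices do not increase the $\ell^1$ norm of row vectors, so these $n$ norms add up to at least $\|x_nM_{a_n}-\xi e_1M_w\|_1$. Since $\|\phi\|_\infty\le1$, we obtain $\Gamma\le\xi e_1M_w\phi\le0$.

Suppose that a chain converges to $g$. It leaves $g$ with probability at least $C_1\epsilon(t)$, so $\beta(t)\to\infty$. The state $b$ is reachable from everywhere and has a loop. We can therefore choose $t_0$ such that $P(X(t_0)=b)>0$ and, for all $t\ge t_0$,

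$$\beta(t)\ge36\log(C_2/C_1),\qquad P(X(t)=g)\ge P(X(t)=b).$$

By (2.2), each forward trip starting at a time $t\ge t_0$ is matched by a backward trip, with the same word and starting time, that is at least as likely. So the expected number of backward trips contained in $[t_0,t_1]$ is at least that of forward trips.

Each backward trip enters $B$. Each exit from $B$ completes a forward trip, and this trip can have started before $t_0$ only if $X(t_0)\in B\setminus\{b\}$. Counting entries and exits gives $P(X(t_1)\in B)\ge P(X(t_0)=b)$ for all $t_1\ge t_0$, a contradiction.

For (i), fix $w$ with $\operatorname{acc}(w)>1/9$ and put $Z=2Dn+D(\operatorname{acc}(w)-1/9)$. We define a sequence $y$ made of $n+1$ groups of 36 positions. In group $i\le n$, positions $9,\dots,17$ hold the vector $e_1M_{a_1}\cdots M_{a_{i-1}}$. Positions $1$, $3+a_i$ and $18$ hold zero, as do position 2 if $i=1$ and position 3 if $i=n$. All remaining positions, including the whole last group, are *forbidden* and hold $Z$. The schedule is a succession of periods, with $\beta=\lambda_k(y+\rho)$ in the $k$th period. The positive numbers $\lambda_k$ and $\rho$ are chosen below.

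Except with probability $O(e^{-\lambda_kZ})$, no arc of positive exponent is used at a forbidden position during period $k$. In that case the last group brings the chain to $b$ or $g$. Moreover, in any trip contained in the period, arcs 1 and 18 fall on positions 1 and 18 of one group. Arcs 2, 3 and $3+a$ then force the trip to start in group 1, end in group $n$ and spell $w$. There are finitely many such backward trips, and by (2.3) each costs at least $\lambda_kZ$. Thus a period begun at $g$ ends at $g$ with probability $1-O(e^{-\lambda_kZ})$.

The forward trip spelling $w$ from the start of the period costs $\lambda_kZ'$, where $Z'=2Dn+O(\rho)$. Fix $\rho$ so that $Z'<Z$, and let $\lambda_k=\log(k+1)/Z'$. The probability $p_k$ of not being at $g$ at the start of period $k$ satisfies

$$p_{k+1}\le\Big(1-\frac c{k+1}\Big)p_k+O(k^{-Z/Z'})$$

for some $c>0$. Hence $p_k\to0$. The probability of leaving $g$ during period $k$ is $O(e^{-\lambda_k\rho})$, so convergence holds at intermediate times too. The last assertion follows from (U2). ■

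The array $\mathcal A$ is the only input of the algorithm in [17]. Proposition 2.1 shows that this algorithm has no counterpart for arbitrary schedules, even on instances where the constants in (2.1) are irrelevant. Letting a competing path profit from any inconsistency in the input is a device from the theory of min-plus automata [1]. Here the computation being checked is written in the real values of the temperature.

**3. Driving an automaton by means of the temperature.** A *landscape* consists of a finite connected graph, an integer cost function $J$ on its vertices with a unique minimizer $g$, and a rational $q$ with $0<q\le1/(2\Delta)$, where $\Delta$ is the maximum degree. A schedule is now any sequence $\beta(t)=1/T(t)\in[0,\infty]$, and $\epsilon(t)=e^{-\beta(t)}$. The chain moves from $x$ to a neighbor $y$ with probability

$$q\,\epsilon(t)^{\max\{0,J(y)-J(x)\}},\tag{3.1}$$

where $0^0=1$, and otherwise stays at $x$. The construction of §2 is not available here, since the chain can wait anywhere and every move can be reversed.

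We first prepare the automata. The transitions of any automaton can be generated by a fair $D$-sided die, for a suitable $D$: letter $a$ and outcome $i$ take $v$ to a state $\tau(v,a,i)$. We call the automaton *standard* if $f$ is absorbing and

$$\tau(\tau(v,a,i),a,j)=\tau(v,a,i),\qquad\forall v,a,i,j.\tag{3.2}$$

We call it *negative* if $\operatorname{acc}(w)\le1/2$ for all $w$. We call it *positive* if, for every large $k$, some word of length at most $k^3$ has $\operatorname{acc}(w)\ge1-e^{-k}$.

**LEMMA 3.1.** *No algorithm distinguishes positive standard automata from negative ones.*

PROOF. We iterate the amplification of Gimbert and Oualhadj [9]; see also [7]. Given an automaton, form a new one from two copies of it, marked $+$ and $-$, a new initial state $o$, and absorbing states $\top$ (accepting) and $\bot$. The old letters act within the copies, and there are two new letters.

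- *Check* sends $(f,+)$ to $(v_0,+)$ and each $(v,-)$ with $v\ne f$ to $(v_0,-)$. It sends the other states of the copies to $o$.
- *Restart* sends copy $+$ to $\top$ and copy $-$ to $\bot$. It sends $o$ to $(v_0,+)$ or $(v_0,-)$ with equal probabilities.

All unspecified transitions do nothing.

Suppose that the words $w_1,\dots,w_k$ are checked between two consecutive restarts. The masses delivered to $\top$ and $\bot$ by the second restart are proportional to $\prod_i\operatorname{acc}(w_i)$ and $\prod_i(1-\operatorname{acc}(w_i))$. So a negative automaton gives a negative one.

Suppose instead that $\operatorname{acc}(w)=x>1/2$. The word $\textit{restart}\,((w\ \textit{check})^k\ \textit{restart})^r$ has length $O(rk|w|)$ and is rejected with probability at most

$$\big((1-x)/x\big)^k+\exp(-rx^k/2).$$

One application therefore gives a word with $x\ge15/16$. A second, with $r=\lceil6k(16/15)^k\rceil$, gives rejection probability at most $2\cdot15^{-k}$ at length $O(k^2(16/15)^k)$. In particular, it gives rejection probability at most $1/k$ at length $O(\sqrt k)$. A third, using these last words and $r=16k$, gives rejection probability at most $(k-1)^{-k}+e^{-2k}$ at length $O(k^{5/2})$. The result is positive.

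To obtain (3.2), attach a phase in $\{0,1\}$ to each nonaccepting state, starting with phase 0. Replace each letter $a$ by $(a,0)$ and $(a,1)$. The letter $(a,j)$ applies $a$ and flips the phase if the phase is $j$, and does nothing otherwise. Every new word acts as a fixed old word, and every old word is reproduced by alternating the phases. The lemma now follows from (U1). ■

Fix a standard automaton and integers $H\ge h\ge1$ and $m\ge1$. Put $K=H+6h$. The pairs $(v,l)$, with $v\in V$ and $0\le l<m$, are vertices called *wells*. The well $(v,l)$ has *level* $l$ and cost $l$. Write $y_l=(v_0,l)$ and $b=y_0$.

The letters act on wells within each level. We add a letter $\sharp$, which sends each $(f,l)$ to $y_l$ and fixes the other wells, and a letter $\flat$, which sends every well to $b$. Property (3.2) still holds. Number the letters $1,\dots,s$, adding an idle letter if necessary to make $s$ even.

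For each well $x$ of level $l$, each letter $a$ and each $i\le D$, join $x$ to $\tau(x,a,i)$ by a new path, called an *$a$-channel*. Its interior vertices have costs $l$ plus

$$\underbrace{H,\dots,H}_{a},\ \underbrace{H+3h,\dots,H+3h}_{s+1-a},\ K,\ H+4h,\ H+2h,\ H.$$

Also join $x$ to $b$ by a *drain*, whose interior costs are $l$ plus

$$H,\ H+2h,\ H+4h,\ K,\ H+4h,\ H+2h,\ H.$$

These paths may be closed. The vertex of cost $l+K$ is the *summit* of the path and divides it into two *arms*, each rising from a well. The first arm of an $a$-channel is an *$a$-ramp* and has three uphill edges. Every other arm is a *staircase* and has four.

We complete the graph in two ways. In both, we equalize the numbers of staircases by attaching dead ends to wells of level $l$, with costs $l$ plus $H,H+2h,H+4h,K$.

*The landscape $\mathcal L_1$.* Take $m=1$ and give all wells the same number $R$ of staircases. Then lower the cost of $g=(f,0)$ to $-1$.

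*The landscape $\mathcal L_2$.* Add a well $g=y_m$ of cost $-1$. For each $l<m$, choose one $\sharp$-channel starting at $(f,l)$ and call its summit the *gate* $z_l$. Join $z_l$ to $y_{l+1}$ by a *link*, whose interior costs are $l+1$ plus $K,K,H+4h,H+2h,H$. Its last four edges count as a staircase of $y_{l+1}$. Then give all wells other than $b$ and $g$ the same number $R$ of staircases, with $R$ as small as possible.

Any admissible $q$ may be used. From now on $c$ and $C$ denote positive constants that depend only on the landscape. From each vertex, a path of at most $s+6$ edges leads to a well without going uphill. The holding probabilities are at least $1/2$, so under every schedule

$$P(X(t+s+6)\text{ is a well}\mid X(t)=x)\ge q^{s+6},\qquad\forall x,t.\tag{3.3}$$

An *excursion* runs from a departure from a well to the next visit to a well. It is a *crossing* if it ends through an arm other than its first arm.

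Let $1\le\beta\le\beta'$, and let $L\ge2s+8$ be even. A step at inverse temperature $\beta$ is *hot*, and one at $\beta'$ is *cold*. An *$a$-pulse* consists of $L$ steps, numbered from zero, of which steps $0$, $a$ and $s+1$ are hot and the rest are cold. An *$a$-block* consists of $\lceil Le^{(K+1)\beta}\rceil$ consecutive $a$-pulses.

**LEMMA 3.2.** *In either landscape, the following statements hold with*

$$\delta=C\big[L^5e^{\beta-h(\beta'-\beta)}+L^2e^{(K+1)\beta-cL}\big].\tag{3.4}$$

(i) *After $L$ cold steps from any state, the chain is at a well with probability at least $1-\delta$.*

(ii) *After an $a$-block begun at $x=(v,l)$, the law of the chain is within $\delta$, in total variation, of the law of $\tau(x,a,\xi)$ with $\xi$ uniform. The only exception is the case in* (iii).

(iii) *In $\mathcal L_2$, a $\sharp$-block begun at $(f,l)$ ends in $\{y_l,y_{l+1}\}$ with probability at least $1-\delta$. It ends at $y_{l+1}$ with probability at least $ce^{-\beta'}-2\delta$.*

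PROOF. A block has length $n\le2L^2e^{(K+1)\beta}$. We bound the probabilities of four events.

(a) *The chain is outside the wells at $L/2$ consecutive times.* By (3.3), this has probability at most $Cne^{-cL}$.

(b) *The chain leaves a well in one of the last $L/2$ steps.* These steps are cold, so the probability is at most $Le^{-h\beta'}$.

(c) *Event* (a) *does not occur, but an excursion whose first arm is not an $a$-ramp reaches the top of that arm.* Consider its first passages over the uphill edges of the arm. Each rises by at least $h$, and together they rise by at least $K$. They occur within $L/2$ steps, so they can meet the hot steps of only one pulse. On a staircase there are four of them. On an $a'$-ramp there are three, with gaps of at least $a'$ and $s+1-a'$, and these fit the hot steps only if $a'=a$. In either case one passage is cold. For a given arm and given passage times, the probability is thus at most $e^{-K\beta-h(\beta'-\beta)}$. There are at most $CnL^3$ choices.

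(d) *No crossing is completed.* Consider two consecutive pulses, conditionally on the past. By (3.3), the first ends at a well with probability at least $c$. If there has been no crossing, this well is $x$. In the second pulse the chain then runs straight through an $a$-channel with probability at least $q^{s+6}e^{-(K+1)\beta}$. Hence (d) has probability at most $e^{-cL}$.

The four bounds add up to at most $\delta$. In the absence of (a) and (b) the chain ends at a well, and the same two bounds prove (i).

Suppose that none of the four events occurs. Then there is a crossing, and every crossing starts on an $a$-ramp. In case (ii), the first crossing follows one of the $D$ identical $a$-channels from $x$. Let $\xi$ be its index, and let $\xi$ be an independent die roll if the block has no first crossing of this kind. By symmetry $\xi$ is uniform. By (3.2), later crossings do not change the well. This proves (ii).

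In case (iii), the first crossing ends at $y_l$ or $y_{l+1}$, and again the well does not change afterwards. With probability at least $1-\delta$, the first summit of the block is reached along one of the $D$ $\sharp$-ramps of $(f,l)$, and these are equally likely. From the gate, the chain runs straight through the link with probability at least $q^6e^{-\beta'}$; for this estimate we continue the block with cold steps. Removing the four events leaves probability at least $(1-\delta)q^6e^{-\beta'}/D-\delta$. ■

Other schedules may mix letters and drive the chain backwards through the channels. To control them, we say that an *accident* occurs when an excursion whose first arm is a staircase or a $\flat$-ramp first reaches the top of that arm. The accident is *fatal* if the arm belongs to a drain or $\flat$-channel starting at the well just left, and the next four steps lead down to $b$.

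**LEMMA 3.3.** *Let the automaton be negative and the schedule arbitrary.*

(i) *Start at any time from $y_l$, where $l=0$ in $\mathcal L_1$ and $1\le l<m$ in $\mathcal L_2$. The probability of reaching $(f,l)$ before any accident is at most $1/2$.*

(ii) *Consider an excursion from any well of $\mathcal L_1$, or from any well of $\mathcal L_2$ other than $b$ and $g$. Given its starting time and that it has an accident at a specified time, the accident is fatal with probability at least $q^4/R$.*

PROOF. (i) Until an accident or a visit to $(f,l)$, the only wells visited are the $(v,l)$ with $v\ne f$. They all have the same surroundings, with the same costs: $D$ outgoing channels without gates for each letter other than $\flat$, $D$ $\flat$-ramps, and $R$ staircases.

Describe an excursion by its starting time, the type of its first arm (a letter or "staircase"), and its successive distances along the path. The law of this description does not depend on the current well. Given the description, the index of the channel used is uniform. We may therefore generate all the descriptions first, up to the first accident, and then choose the indices by independent die rolls.

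The descriptions determine the finite or infinite word $W$ of the letters crossed. Given $W$, the successive wells follow the automaton on input $W$, and $\sharp$ does nothing before $f$ is reached. Since $f$ is absorbing in the automaton, the conditional probability of reaching it is the supremum of $\operatorname{acc}$ over the prefixes of $W$ with $\sharp$ deleted. This is at most $1/2$.

(ii) The $R$ staircases of the well are identical up to their tops, and one of them belongs to its drain. From the summit of a drain or a $\flat$-channel, the four downhill steps to $b$ have probability $q^4$ at all temperatures. ■

That an oscillating temperature can push a particle along an asymmetric profile is the principle of the thermal ratchet [14]. Molecules that act as automata under a varying control are designed in [18]. The reductions below need, in addition, a bound valid for every schedule, and this is the role of Lemma 3.3.

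**4. Optimal schedules for simulated annealing.** For a vertex $x$ of a landscape, let $d(x)$ be the least $d\ge0$ such that some path from $x$ to $g$ has all its costs at most $J(x)+d$. Let $d^*=\max_xd(x)$, and assume that $d^*>0$. A schedule is *convergent* if the chain converges to $g$ from every initial state. Hajek [10] proved that a nonincreasing schedule with $T(t)\to0$ is convergent if and only if $\sum_t\epsilon(t)^{d^*}=\infty$.

For $0<\eta\le\infty$, let $\theta_\eta$ be the infimum of those $\theta>0$ for which some convergent schedule satisfies

$$\frac{\theta}{(1+\eta)\log t}\le T(t)\le\frac{\theta}{\log t}\qquad\text{for all large }t.\tag{4.1}$$

Then $\theta_\infty\le\theta_\eta\le d^*$. If only nonincreasing schedules were allowed, each of these numbers would equal $d^*$. We can now state the first of the two main results.

**PROPOSITION 4.1.** *Fix $\eta\in(0,\infty]$ and an integer $A\ge2$. From a standard automaton one can compute a landscape such that:*

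(i) *if the automaton is positive, then $\theta_\eta\le d^*/A$;*

(ii) *if the automaton is negative, then $\theta_\infty=\theta_\eta=d^*$.*

*Hence it is undecidable whether $\theta_\eta<d^*$, and no algorithm approximates $\theta_\eta$ within any constant factor.*

PROOF. Since $\theta_\eta$ is nonincreasing in $\eta$, we may assume that $\eta\le1$. Take $\mathcal L_2$ with $H=h=\lceil10/\eta\rceil$ and any $m\ge A(K+4)$. The largest cost is $m+K$, and every path from $b$ to $g$ attains it. Thus $d^*=m+K$.

(i) Let $\theta=K+4$. During the epoch $2^j\le t<2^{j+1}$, with $j$ large, we use

$$\beta=\frac{(j+1)\log2}{\theta},\qquad\beta'=(1+\eta/2)\beta,\qquad L=2\lceil\beta^2\rceil.$$

Any arrangement of hot and cold steps then satisfies (4.1). Since $h(\beta'-\beta)\ge5\beta$, equation (3.4) gives $\delta=O(\beta^{10}e^{-4\beta})$.

Choose a word $w$ of length $O(\beta^3)$ with $\operatorname{acc}(w)\ge1-e^{-4\beta}$. A *round* is the sequence of blocks spelling $w\sharp$. Consider a round begun at $y_l$, with $l<m$. By Lemma 3.2 it ends outside $\{y_l,y_{l+1}\}$ with probability at most $e^{-3\beta}$. Since $\beta'\le3\beta/2$, it ends at $y_{l+1}$ with probability at least $e^{-2\beta}$.

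We begin the epoch with $L$ cold steps, a $\flat$-block and $\lceil\beta e^{2\beta}\rceil$ rounds. This takes $O(\beta^8e^{(K+3)\beta})$ steps, which is less than the length $e^{(K+4)\beta}/2$ of the epoch. The remaining steps are cold.

Unless $g$ has been reached, the rounds start from $b$ with probability at least $1-2\delta$. The probability that some round goes astray before $g$ is reached is $O(\beta e^{-\beta})$. The probability that $\lfloor\beta e^{2\beta}/m\rfloor$ consecutive rounds are spent at one level is $O(e^{-\beta/m})$. So, from any state, the chain visits $g$ during epoch $j$ with probability tending to one.

The probability of leaving $g$ at time $t$ is at most $t^{-(m+H+1)/\theta}$, which is summable. Hence the schedule is convergent, and $\theta_\eta\le K+4\le d^*/A$.

(ii) Let the schedule be arbitrary, and put $\bar\epsilon(t)=\sup_{u\ge t}\epsilon(u)$. We show that convergence requires

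$$\sum_t\bar\epsilon(t)^{d^*}=\infty.\tag{4.2}$$

This excludes (4.1) with $\theta<d^*$.

Suppose that the chain is at a gate $z_l$. With probability $q^4$ it descends directly to $y_l$, which is $b$ if $l=0$. If $l\ge1$, it cannot then visit a gate before it has an accident or reaches $(f,l)$. By Lemma 3.3, with probability at least $q^4/(2R)$ either neither of these ever happens, or a fatal accident happens first. Thus, with probability at least $p=q^8/(2R)$, the chain is never again at a gate before visiting $b$. It follows that, from any state and time, the expected time spent at gates before visiting $b$ is at most $1/p$.

Call a step from a gate into its link a *promotion*. It raises the cost by one. By the preceding bound and the strong Markov property, from any state at any time $u\ge t$,

$$P(\text{at least }k\text{ promotions before visiting }b)\le(\bar\epsilon(t)/p)^k.\tag{4.3}$$

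Now suppose that the chain leaves $b$ at time $t$ and reaches $g$ before returning. It must first climb an arm of $b$ to a summit of cost $l+K$, for some $l<m$. By (3.3), the expected remaining duration of an excursion is always bounded. Applying this before each first passage over an uphill edge, we see that the climb has probability at most $C\bar\epsilon(t)^{l+K}$.

With $b$ removed, different levels communicate only through the links. So $m-l$ promotions are still needed. By (4.3), the whole event has conditional probability at most $C\bar\epsilon(t)^{m+K}$, given $X(t)=b$. Therefore

$$P(g\text{ is visited after }t_0\mid X(t_0)=b)\le C\sum_{t\ge t_0}\bar\epsilon(t)^{d^*}.\tag{4.4}$$

If (4.2) fails, this is less than $1/2$ for large $t_0$. A chain started at $b$ stays there until $t_0$ with probability at least $2^{-t_0}$, so it does not converge. The last assertion follows from Lemma 3.1, because $A$ is arbitrary. ■

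The graph itself need not be part of the input.

**COROLLARY 4.1.** *Proposition 4.1 holds with landscapes whose graph is a cube $\{0,1\}^n$ with single bit flips, and with $q=1/(2n)$.*

PROOF. Call the wells and gates of $\mathcal L_2$ *nodes*. The rest of the graph consists of dead ends and of paths of even length, at least four, between nodes. Represent each node by its own unit vector, and give each path its own set of additional coordinates.

Along a path of length $2r+2$ from $x$ to $y\ne x$, switch on $r$ such coordinates, switch $x$ off, switch $y$ on, and switch the $r$ coordinates off. Along a closed path of length $2r$, switch on $r$ coordinates and then switch them off in the same order. Along a dead end, only switch coordinates on. This embeds $\mathcal L_2$ as an induced subgraph $S$ of a cube.

Give each $x\notin S$ the cost $3d^*+\operatorname{dist}(x,S)$. This leaves $d^*$ unchanged, and from outside $S$ the chain almost surely descends into $S$. Under (4.1) with $\theta\le d^*$, it leaves $S$ at a large time $t$ with probability at most $t^{-2}$. So a chain in $S$ at time $t_0$ can be coupled with the chain on $\mathcal L_2$ to agree forever, with probability $1-O(1/t_0)$. The proof of (i) and the bound (4.4) hold from any starting time, so both conclusions carry over. ■

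For small $\eta$ these landscapes are large, and they have to be.

**PROPOSITION 4.2.** *Every landscape with $N$ vertices satisfies $d^*/\theta_\eta\le1+N\eta$ for $0<\eta<\infty$. Conversely, there is an absolute constant $\kappa>0$ such that, for each $\eta\in(0,1]$, there are landscapes with arbitrarily large $N$ and $d^*/\theta_\eta\ge\kappa N\eta$.*

PROOF. For the second statement, fix one positive automaton in the proof of Proposition 4.1. Then $N=O(m)$, uniformly in $\eta$, and $d^*/\theta_\eta\ge m/(7h+4)\ge m\eta/81$.

For the first, suppose that (4.1) holds with $\theta(1+N\eta)<d^*$. Put $\zeta_t=t^{-1/\theta}$. At a large time $t$, a move that rises by $r\ge0$ has probability between $q\zeta_t^{(1+\eta)r}$ and $q\zeta_t^r$; downhill moves count as $r=0$. Let $\mathcal P_t$ be the finite set of stochastic matrices in which each move with $r\le\theta$ has one of these two extreme probabilities, and each move with $r>\theta$ has the larger one. The true transition matrix differs from a convex combination of $\mathcal P_t$ by an amount that is summable in $t$.

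Choose $x$ with $d(x)=d^*$. Let $u_t(y)$ be the largest probability of reaching $g$ before $x$, starting from $y$, among the stationary chains with a matrix in $\mathcal P_t$. These matrices are irreducible and their rows can be chosen independently. By the optimality equation of dynamic programming [2], a single matrix attains all the maxima, and $Pu_t\le u_t$ away from $x$ for every $P\in\mathcal P_t$.

The number $(Pu_t)(x)$ is the probability, under some matrix in $\mathcal P_t$, of going from $x$ to $g$ before returning to $x$. By the spanning forest formulas [8, Chapter 6, §3], such a probability equals the total weight of the spanning trees directed towards $g$, divided by that of the spanning forests directed towards $\{x,g\}$. Here a weight is the product of the transition probabilities on the arcs.

Each off-diagonal entry is between $t^{-\eta}$ and $1$ times the corresponding entry of (3.1) with $\epsilon=\zeta_t$. The ratio therefore exceeds its value for that chain by a factor of at most $t^{N\eta}$. That chain is reversible with respect to $\zeta_t^J$, so its value is at most the stationary flow across any cut separating $x$ from $g$, divided by the weight of $x$. The vertices reachable from $x$ at costs below $J(x)+d^*$ give the bound $C\zeta_t^{d^*}$. Thus $(Pu_t)(x)\le Ct^{N\eta-d^*/\theta}$, which is summable.

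Each of the finitely many hitting probabilities defining $u_t(y)$ is a bounded ratio of finite linear combinations of real powers of $t$, and so is eventually monotone. Hence $\sum_t\|u_{t+1}-u_t\|_\infty<\infty$.

Altogether, the conditional expected increments of $u_t(X(t))$ are bounded above by a summable sequence. For large $t_0$, it follows that $P(X(t)=g\mid X(t_0)=x)\le1/2$ for all $t\ge t_0$. A chain started at $x$ is there at time $t_0$ with positive probability, so the schedule is not convergent. ■

The second main result concerns a finite horizon, with no restriction on the temperatures. Let

$$\operatorname{err}(n)=\inf_{\beta(0),\dots,\beta(n-1)}\ \max_xP(X(n)\ne g\mid X(0)=x).$$

When the infimum is restricted to nonincreasing temperatures, it equals $n^{-\alpha+o(1)}$, where $1/\alpha=\max_{x\ne g}d(x)/(J(x)-J(g))$ [4, 16]. For $\mathcal L_1$ with $h=1$ this gives $\alpha=1/(H+6)$, whatever the automaton.

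**PROPOSITION 4.3.** *Consider $\mathcal L_1$ with $h=1$ and any $H\ge1$.*

(i) *If the automaton is positive, then $\operatorname{err}(n)\le\exp(-n^{1/6})$ for all large $n$.*

(ii) *If the automaton is negative, then $\operatorname{err}(n)\ge cn^{-1/H}$ for all $n\ge1$.*

*Hence no algorithm distinguishes landscapes whose optimal exponent is infinite from those whose optimal exponent is at most $1+6/H$ times the monotone one.*

PROOF. (i) Take $\beta=1$ and $\beta'=L$, where $L$ is a large even multiple of $k$. Then $\delta\le e^{-2k}$ for large $k$. Choose $w$ with $|w|\le k^3$ and $\operatorname{acc}(w)\ge1-e^{-k}$. Apply $L$ cold steps and then the blocks spelling $\flat w$. This takes $O(k^5)$ steps. By Lemma 3.2, it ends at $g$, from any state, with probability at least $1-2e^{-k}$. Place this sequence at the end of the horizon, with $k$ of order $n^{1/5}$.

(ii) Fix a schedule, extended arbitrarily beyond time $n$, and start at $b$. Let $\lambda_t$ be the probability, given $X(t)=b$, that an excursion begins at step $t$ and has an accident by time $n$. This probability is the same from every well except $g$, from which it is $\epsilon(t)\lambda_t$. Also, $\lambda_t\le\epsilon(t)^H$.

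Put $\Lambda_t=\sum_{u\ge t}\lambda_u$. If $\Lambda_t<1/4$, Lemma 3.3(i) gives

$$P(\text{no accident and no visit to }g\text{ during }[t,n]\mid X(t)=b)\ge1/4.\tag{4.5}$$

This settles the case $\Lambda_0<1/4$. Otherwise, let $t_0$ be the last time with $\Lambda_{t_0}\ge1/4$.

For $t_0\le t<n$, let $E_t$ be the event that an excursion begins at step $t$, has an accident by time $n$ that turns out to be fatal, and is followed by no further accident or visit to $g$ up to time $n$. On $E_t$ we have $X(n)\ne g$. The events are disjoint, because on $E_t$ the last excursion with an accident by time $n$ begins at $t$.

By (3.3) and the bound on the holding probabilities, $X(t)$ is a well with probability at least $c$. Lemma 3.3(ii) and (4.5) then give $P(E_t)\ge c\,\epsilon(t)\lambda_t\ge c\lambda_t^{1+1/H}$. By Hölder's inequality,

$$P(X(n)\ne g)\ge c\sum_{t=t_0}^{n-1}\lambda_t^{1+1/H}\ge c\,n^{-1/H}\Lambda_{t_0}^{1+1/H}\ge\frac c{16}\,n^{-1/H}.$$

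The last assertion follows from Lemma 3.1. ■

REMARKS. 1. For each fixed $n$, the number $\operatorname{err}(n)$ can be computed to any accuracy. It is the rate of decay that cannot be determined.

2. The landscapes are built for the purpose, and Lemma 3.3 uses the equality of the proposal probabilities. We make no claim about typical cost functions, or about perturbed proposals in Propositions 4.1 and 4.3. Proposition 2.1, in contrast, is insensitive to all constants.

We close by relating these results to earlier work. Hajek and Sasaki [11] gave instances in which no decreasing schedule is optimal for certain performance criteria. Proposition 4.3 shows that reheating can replace polynomial decay by stretched exponential decay, on a set of instances that cannot be recognized.

It is noted in [17] that the convergence criterion survives if $\epsilon(t)\le C\epsilon(u)$ for all $t\ge u$. For logarithmic schedules this allows relative temperature fluctuations of order $1/\log t$. Proposition 4.2 shows that no relative fluctuations tending to zero can lower the critical constant. Proposition 4.1 shows that fluctuations of any fixed relative size make it uncomputable.

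Probabilistic automata have been used to prove undecidability for matrix products [3] and for planning without observations [12]. In those problems the controller chooses among arbitrary given matrices. In ours it sets a single temperature, and at each positive temperature the transition matrix is reversible with respect to a Gibbs measure of the same cost function.
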